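# Recovery Thresholds of the FFAST Algorithm for a Fixed Number of Long Random Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many spectral bursts the $d$-stage FFAST sparse Fourier algorithm can recover, and how long they may be. We consider stages with $(1+o(1))F$ bins each, and a fixed number $b$ of bursts with independent uniform positions and lengths proportional to $F$. If $b<d$, the failure probability vanishes when the total length is below $2F$. If $b=d$, it vanishes when the longest burst is shorter than $F$ and the others together are shorter than $F$. If $b>d$, it does not vanish at any positive load. These conditions are sharp, leaving aside their boundaries. The results hold in the very-sparse and less-sparse regimes. In the latter, necessity of the second condition for $b=d$ is proved only when the factors of the signal length satisfy no fixed integer linear relation. We also settle the two-burst conjecture of Janakiraman, Emmadi, Narayanan and Ramchandran: for equal bursts and asymptotically equal factors its threshold is correct to first order, but the statement fails at its endpoint.**

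## I. Introduction

Consider a signal of length $N$ whose Discrete Fourier Transform (DFT) has only $K$ non-zero coefficients. The Fast Fourier Aliasing-based Sparse Transform (FFAST) algorithm of Pawar and Ramchandran [1], [2] folds the spectrum modulo $d$ divisors of $N$, each of size about $F$, and recovers the coefficients by peeling. Janakiraman, Emmadi, Narayanan and Ramchandran [3] identified this procedure with iterative decoding of a product code. For a uniformly random support and $d\ge3$, the threshold is $K=c_{d,1}F$, where $c_{3,1}\approx2.455$ and $c_{d,1}$ increases with $d$.

Spectra often occupy a few contiguous bands, or *bursts*. For $d=2$ and $N=P_1P_2$, the authors of [3] gave recovery guarantees for one burst of length up to $P_1+P_2-1$, and for two bursts of length up to $\min(P_1,P_2)/2$ each. They conjectured that almost all pairs of bursts of total length at most $P_1+P_2-1$ are recoverable. Their simulations suggested that bursts are easier to recover than random supports.

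In this paper, we ask what happens for $b$ bursts and $d$ stages. Let $b$ and $d$ be fixed, let the stages have asymptotically equal size $F$, and place the bursts independently and uniformly. Let their lengths be asymptotic to $\kappa_1F\ge\dots\ge\kappa_bF$, with $\kappa_b>0$. We show that the failure probability tends to zero in the following region.

| Number of bursts | Recovery region |
|---|---|
| $b<d$ | $\kappa_1+\dots+\kappa_b<2$ |
| $b=d$ | $\kappa_1<1$ and $\kappa_2+\dots+\kappa_d<1$ |
| $b>d$ | empty |

Outside the closure of this region, the failure probability stays bounded away from zero. For the constraint on $\kappa_2+\dots+\kappa_d$, this converse uses an equidistribution condition that always holds in the very-sparse regime. In particular, for $d\ge3$ a few long bursts have a lower threshold than a random support, and stages beyond the $(b+1)$st do not raise it.

We have not found this question treated beyond [3]. The block-sparse Fourier algorithms of [4], [5] use other sampling schemes and decoders. The density evolution of [6] concerns variables attached to a bounded number of consecutive bins. The closest idea is ZigZag decoding [7], which peels $b$ packets from $b$ collisions with suitable offsets. There the packets lie on a line, and decoding starts from their exposed ends. Here the bursts wrap around the bins, and the thresholds are determined by this wraparound.

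Our main tool is a study of the tree components left in each pair of stages. We slide these components until they meet a stopping set, and compare all pairs of stages by a dimension count. Sliding finite orbits in parallel families is borrowed from the theory of systems of isometries [8]. The stopping set used for $b>d$ adapts the permanent construction of low-weight codewords in quasi-cyclic codes [9], [10].

## II. System Model

Let $d\ge2$ and $N=P_1\cdots P_d$, with the $P_i$ pairwise co-prime. Stage $i$ has $m_i$ bins, and the frequency $x\in\mathbb Z_N$ falls in bin $x \bmod m_i$. As in [3], $m_i=P_i$ in the *very-sparse* regime and $m_i=N/P_i$ in the *less-sparse* regime. Put $P=\min_iP_i$ and $F=\min_i m_i$. In both regimes,

$$N\ge\operatorname{lcm}(m_i,m_{i'})\ge PF\qquad(i\ne i').\tag{1}$$

The decoder repeatedly finds a bin containing exactly one unrecovered non-zero coefficient and removes that coefficient from all stages. We take the singleton test to be exact, as it almost surely is for continuously distributed amplitudes [2].

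*Definition 1 (Stopping Set):* A non-empty set $S\subseteq\mathbb Z_N$ is a stopping set if no bin contains exactly one element of $S$.

The decoder fails if and only if the support contains a stopping set. Translates and unions of stopping sets are stopping sets.

*Example 2:* Let $d=2$. If $x\ne x'$ and $x\equiv x'\pmod{P_1}$, then $\{x,x',x+P_2,x'+P_2\}$ is a stopping set.

The support is the union of the bursts
$$B_j=s_j+\{0,\dots,k_j-1\},\qquad 1\le j\le b,$$
where $k_1\ge\dots\ge k_b$ and the $s_j$ are independent and uniform on $\mathbb Z_N$. Write $K=\sum_jk_j$ and $\theta_{ij}=s_j\bmod m_i\in[0,m_i)$. Let $P_f$ be the probability that the decoder fails.

The bursts are *separated* if no two overlap or are adjacent. By (1), this has probability $1-O(1/P)$ when $K=O(F)$.

Limits are taken as $P\to\infty$ with $b$ and $d$ fixed. The design is *balanced* if $\max_iP_i/P\to1$, so that $m_i/F\to1$. A balanced design is *equidistributed* if, for uniform $s\in\mathbb Z_N$, the law of $(s/m_1,\dots,s/m_d)\bmod 1$ tends to the uniform law on the torus.

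By Weyl's criterion, equidistribution means that for each fixed non-zero $w\in\mathbb Z^d$, the sum $\sum_iw_i/m_i$ is eventually not an integer. This always holds in the very-sparse regime. In the less-sparse regime it says that eventually $\sum_iw_iP_i\neq0$.

## III. Connections between stopping sets and tree components

Throughout this section $K<2F$. The design may belong to either regime and need not be balanced.

### A. Walks and generic positions

For separated bursts, a *walk* is a sequence of frequencies in the support, together with a stage for each step, such that consecutive frequencies share a bin in that stage.

To a walk we attach a matrix $A\in\mathbb Z^{d\times b}$. A step in stage $i$ from $B_j$ to $B_{j'}$ adds $1$ to $A_{ij}$ and subtracts $1$ from $A_{ij'}$. Reversing a walk negates its matrix, and concatenating walks adds their matrices. For a walk from $B_j$ to $B_{j'}$, the vector of column sums is $u_j-u_{j'}$, where $u_j$ denotes the $j$th unit vector.

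*Definition 3:* The positions are *$R$-generic* if the bursts are separated and every closed walk with at most $R$ steps has zero matrix.

*Lemma 4:* The positions fail to be $R$-generic with probability at most $C/P$, where $C$ depends only on $b,d,R$.

*Proof:* We may restrict to separated bursts. A step in stage $i$ from $s_j+t\in B_j$ to $s_{j'}+t'\in B_{j'}$ satisfies
$$t'-t=\theta_{ij}-\theta_{ij'}+wm_i$$
for an integer $w$. Since $0\le t,t'<2F$, we have $|w|\le2$. Summing around a closed walk with at most $R$ steps gives

$$\sum_{i,j}A_{ij}\theta_{ij}+\sum_iw_im_i=0,\tag{2}$$

where $|A_{ij}|\le R$, $|w_i|\le2R$, and $A$ has zero column sums.

Fix such a pair $(A,w)$ with some $A_{ij}\ne0$. Condition on all starting points other than $s_j$, and on $s_j\bmod P_{i'}$ for all $i'\ne i$. Then $s_j\bmod P_i$ is uniform.

In the very-sparse regime only $\theta_{ij}$ varies. In the less-sparse regime $\theta_{ij}$ is fixed, while $\theta_{i'j}\equiv s_j\pmod{P_i}$ for $i'\ne i$, and the coefficients of these terms sum to $-A_{ij}$. In both cases (2) implies
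$$\pm A_{ij}s_j\equiv\text{constant}\pmod{P_i},$$
which has probability at most $R/P$. A union bound over $(A,w)$ completes the proof. ■

### B. The graph of two stages

For the rest of this section, fix a stopping set $S$ in the support. A *right end* is an element $x\in S$ with $x+1\notin S$. We assume that, for some integer $n$,

$$S\text{ has at most }n\text{ right ends},\quad P\ge2n,\quad\text{and the positions are }dn\text{-generic}.\tag{3}$$

Let $J$ index the bursts that meet $S$. For $j\in J$, let $x_j$ and $y_j$ be the first and last elements of $S\cap B_j$. Let $H_j$ be the interval from $x_j$ to $y_j$, and put
$$\ell_j=|H_j|,\qquad H=\bigcup_{j\in J}H_j,\qquad \ell=|H|<2F.$$
We call the $y_j$ *terminals*. By separation, $y_j+1\notin H$. A bin is *occupied* if it contains an element of $S$.

For two distinct stages $i,i'$, let $G_{ii'}$ be the bipartite multigraph whose vertices are all the bins of these stages. Each element of $H$ is an edge joining its two bins. A *tree component* is a connected component that is a tree, possibly a single vertex. Counting vertices and edges gives

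$$\#\{\text{tree components of }G_{ii'}\}\ge m_i+m_{i'}-\ell>0.\tag{4}$$

Translation acts on both frequencies and bins, and preserves incidence.

*Definition 5:* A tree component $T$ is *anchored* if $v-1$ is occupied for some vertex $v$ of $T$.

*Lemma 6:* No vertex of a tree component is occupied. Every tree component has the form $T+\tau$ with $\tau\ge0$, where $T$ is anchored and $T,T+1,\dots,T+\tau$ are all tree components.

*Proof:* If a tree component had an occupied vertex, its edges in $S$ would form a non-empty forest. A leaf of this forest would contain exactly one element of $S$, which is impossible.

Now let $T$ be a tree component that is not anchored. An edge $e$ of $T$ is not in $S$, so it is not one of the $x_j$, and $e-1\in H$. Conversely, let $e\in H$ be incident to $v-1$ for a vertex $v$ of $T$. Then $e\notin S$, so $e$ is not a terminal, and $e+1\in H$ is an edge of $T$.

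Hence $T-1$ is a tree component. Repeating this step eventually gives an anchored component, because every stage has an occupied bin. ■

*Lemma 7:* There is no cycle $Z$ in $G_{ii'}$, even of length two, such that every edge $z\in Z$ is a right end and either $z$ is a terminal or $z+1$ is an edge of a tree component.

*Proof:* Suppose $Z$ is such a cycle. Let $f:\mathbb Z_N\to\{0,\pm1\}$ alternate in sign along $Z$ and vanish elsewhere. Then $f$ sums to zero over each bin of the two stages.

The edges of $Z$, in order, form a closed walk with at most $n$ steps. Up to a common sign, the entries in row $i$ of its matrix are the sums $\sum_{x\in H_j}f(x)$. By (3), these sums all vanish.

For $x\in H_j$, let $g(x)$ be the sum of $f$ over the elements of $H_j$ strictly before $x$. Put $g=0$ outside $H$. Since $f$ sums to zero on each $H_j$,
$$g(x+1)-g(x)=f(x)\qquad\text{for all }x\in\mathbb Z_N.$$
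Summing this identity over a bin shows that the bin sums of $g$ are constant within each of the two stages. So $\sum_xg(x)$ is divisible by both $m_i$ and $m_{i'}$. But
$$\Big|\sum_xg(x)\Big|\le n\ell<2nF\le\operatorname{lcm}(m_i,m_{i'}).$$
The total is therefore zero, and so is every bin sum of $g$ in these stages. Removing leaves one at a time shows that $g$ vanishes on the edges of every tree component.

Choose $j$ such that $Z$ meets $H_j$. It does so in at least two points, since $f$ sums to zero there. The first of these points, $z$, is not a terminal, so $z+1$ is an edge of a tree component. Yet $g(z+1)=f(z)\ne0$, a contradiction. ■

*Lemma 8:* Every anchored component $T$ contains a path $v_1,\dots,v_r$, with $r\ge1$, such that

1) its edges are $e_1+1,\dots,e_{r-1}+1$, where the $e_a$ are right ends, and
2) the bins $v_1-1$ and $v_r-1$ contain terminals $y_j$ and $y_{j'}$, respectively, with $j\ne j'$.

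Different anchored components of the same graph cannot give the same pair $\{j,j'\}$.

*Proof:* Let $T^\circ$ consist of the vertices $v$ of $T$ with $v-1$ occupied, and the edges $e$ of $T$ with $e-1\in S$. This is a non-empty subforest of $T$.

For a vertex $v$ of $T^\circ$, the bin $v-1$ contains at least two elements of $S$. Each such element $e$ is a right end, because $v$ is not occupied. Either $e$ is a terminal, or $e+1$ is an edge of $T^\circ$ at $v$.

Take a component of $T^\circ$. If it is a single vertex $v$, then $v-1$ contains two terminals, and we take $r=1$. Otherwise take the path between two leaves $v_1$ and $v_r$. Each of $v_1-1$ and $v_r-1$ contains a terminal. If these were the same terminal, it would form a cycle with $e_1,\dots,e_{r-1}$, contrary to Lemma 7.

Finally, suppose two different components give the same pair $\{j,j'\}$. Their paths, translated by $-1$, are vertex-disjoint. The edges $y_j$ and $y_{j'}$ join them into a cycle, again contrary to Lemma 7. ■

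We call the walk $y_j,e_1,\dots,e_{r-1},y_{j'}$ a *link* of $T$. It consists of distinct right ends, so it has fewer than $n$ steps. Its matrix is supported on rows $i$ and $i'$. The matrix is non-zero because its column sums are $u_j-u_{j'}$.

### C. Combining the stages

*Theorem 9:* Suppose that $K<2F$ and (3) holds. Then $|J|\ge d$. If $|J|=d$, then $\ell-\ell_j\ge F$ for every $j\in J$ with $\ell_j\le F$.

*Proof:* Assume $|J|\le d$. Fix one link for each anchored component of each graph $G_{ii'}$. By (4) and Lemma 6, every pair of stages supplies at least one link.

Regard a link from $y_j$ to $y_{j'}$ as an edge $jj'$ on the vertex set $J$. Links with linearly independent matrices form a forest. Indeed, a cycle among them would concatenate to a closed walk with at most $dn$ steps and non-zero matrix, contrary to (3). The real span $V$ of all link matrices therefore satisfies

$$\dim V\le|J|-1\le d-1.\tag{5}$$

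Choose $\gamma\in\mathbb R^b$ that is not orthogonal to any non-zero row of a link matrix, and put $W=\{A\gamma:A\in V\}\subseteq\mathbb R^d$. For every pair $\{i,i'\}$, the space $W$ contains a non-zero vector supported on that pair.

Suppose $W^\perp$ contained two independent vectors. They would have a non-zero $2\times2$ minor on some pair of coordinates, and no non-zero vector supported on that pair could be orthogonal to both. Hence $\dim W\ge d-1$. Comparing with (5) gives $|J|=d$, which proves the first claim. It also shows that $A\mapsto A\gamma$ is injective on $V$, and that $W=\nu^\perp$ for some $\nu\ne0$.

Fix $i_0$ with $\nu_{i_0}\ne0$. For $i\ne i_0$, the matrix of every link in $G_{i_0i}$ is mapped to a non-zero multiple of

$$\nu_{i_0}u_i-\nu_iu_{i_0}.\tag{6}$$

By injectivity these matrices are proportional. Their column sums are then proportional too, so the links join the same two terminals. By Lemma 8, $G_{i_0i}$ has exactly one anchored component, which we call $T_i$.

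The $d-1$ vectors (6) are independent, so the links of the $T_i$ form a spanning tree on $J$. Given $j\in J$ with $\ell_j\le F$, we can therefore choose $i$ such that $y_j$ is an end of the link of $T_i$. Then $T_i$ contains the bin of $y_j+1$ in one of its two stages. Let that stage have $m$ bins and the other have $m'$ bins.

Since $y_j+1+(m-\ell_j)=x_j+m$, the translate $T_i+(m-\ell_j)$ has an occupied vertex. By Lemma 6, $G_{i_0i}$ has at most $m-\ell_j$ tree components. Now (4) gives $m+m'-\ell\le m-\ell_j$, and so $\ell-\ell_j\ge m'\ge F$. ■

## IV. Recovery Regions and Thresholds

### A. Successful decoding

*Theorem 10:* Fix $\varepsilon>0$. In either regime, and for arbitrary pairwise co-prime $P_i$, we have $P_f\le C(d,\varepsilon)/P$ in each of the following cases.

1) $b<d$ and $K\le(2-\varepsilon)F$.
2) $b=d$, $k_1\le(1-\varepsilon)F$ and $k_2+\dots+k_d\le(1-\varepsilon)F$.

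*Proof:* Let $h=\lfloor\varepsilon F/(2d)\rfloor$ and $n=\lceil4d/\varepsilon\rceil$. By enlarging $C$ we may assume $P\ge2n$. Extend every burst by $h$ frequencies on the right. The total length is still less than $2F$. By Lemma 4, the extended bursts have $dn$-generic positions with probability $1-O(1/P)$.

Suppose this event holds and the original support contains a stopping set $S_0$. Then $S=S_0+\{0,\dots,h\}$ is a stopping set in the extended bursts. Every maximal interval of $S$ has at least $h+1>\varepsilon F/(2d)$ elements. So $S$ has at most $n$ right ends, and (3) holds.

Theorem 9 says that $S$ meets at least $d$ bursts, which is impossible in case 1. In case 2 we have $\ell_1<F$, so Theorem 9 gives $\ell_2+\dots+\ell_d\ge F$. This is also impossible, since these extended bursts have total length at most $(1-\varepsilon/2)F$. ■

### B. Stopping sets from aligned bursts

In the rest of this section the design is balanced and $k_j/F\to\kappa_j\in(0,\infty)$.

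Call $s\in\mathbb Z_N$ *$\eta$-small* if, for every $i$, it is congruent modulo $m_i$ to an integer of absolute value at most $\eta F$.

*Lemma 11:* For large $P$, a fraction at least $\lceil2/\eta\rceil^{-d}$ of $\mathbb Z_N$ is $\eta$-small.

*Proof:* Divide the torus into $\lceil2/\eta\rceil^{d}$ equal cubes. One cube contains the point $(s/m_i)_i$ for at least the stated fraction of all $s$. Subtract one fixed such $s$ from each of them. The differences are $\eta$-small once every $m_i\le2F$. ■

The next construction follows [9] and [10, Lemma 6].

*Lemma 12:* Let $c_1,\dots,c_{d+1}$ be $\eta$-small, and suppose that the intervals $c_j+[-d\eta F,d\eta F]$ are disjoint. Then their union contains a stopping set.

*Proof:* Write $c_j\equiv\delta_{ij}\pmod{m_i}$ with $|\delta_{ij}|\le\eta F$. For each $j$ and each bijection $\pi:\{1,\dots,d\}\to\{1,\dots,d+1\}\setminus\{j\}$, take the frequency
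$$x(j,\pi)=c_j+\sum_i\delta_{i,\pi(i)}.$$
Its bin in stage $i$ is $\delta_{ij}+\delta_{i,\pi(i)}+\sum_{i'\ne i}\delta_{i',\pi(i')}$ modulo $m_i$. Exchanging $j$ and $\pi(i)$ preserves this bin and moves the frequency to a different interval. So these frequencies form a stopping set. ■

*Theorem 13:* For a balanced design in either regime, $\liminf P_f>0$ in each of the following cases.

1) $b>d$.
2) $b=d$ and $\kappa_1>1$.
3) $\kappa_1+\dots+\kappa_b>2$.

*Proof:* Fix a sufficiently small $\eta>0$. In each case we require that some fixed translates of the independent $s_j$ be $\eta$-small, with at most one requirement per burst, and that the bursts be separated. By Lemma 11, this event has probability bounded away from zero.

In case 1, require the midpoints of $d+1$ bursts to be $\eta$-small. The intervals of Lemma 12 lie inside these bursts.

In case 2, require $c_1=s_1+\lfloor(k_1-F)/2\rfloor$ and the midpoints $c_2,\dots,c_d$ of the other bursts to be $\eta$-small. Since $m_i-F=o(F)$, the point $c_{d+1}=c_1+F$ is $2\eta$-small. Both $c_1$ and $c_{d+1}$ lie in $B_1$, at distance $\Omega(F)$ from its ends. Apply Lemma 12 with $2\eta$.

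In case 3, put $\Delta=\lceil\eta F\rceil$, $a_0=0$ and $a_j=a_{j-1}+k_j-2\Delta$. For small $\eta$ and large $P$, the $a_j$ increase and $a_b\ge2\max_im_i$. Require each $s_j+\Delta-a_{j-1}$ to be $\eta$-small. Then, for every $i$, the burst $B_j$ contains an interval congruent to $[a_{j-1},a_j)$ modulo $m_i$. Every bin thus contains at least two elements of the support. ■

### C. Stopping sets from a wraparound in one stage

The remaining obstruction uses two bursts to cover an arc almost twice. Short pieces of the other bursts cover the exposed ends of the arc. In one stage these pieces form a chain around the rest of the circle.

*Theorem 14:* For a balanced, equidistributed design, $\liminf P_f>0$ if $b=d$ and $\kappa_2+\dots+\kappa_d>1$.

*Proof:* The case $d=2$ follows from Theorem 13, so let $d\ge3$. We construct a pattern on $\mathbb R/\mathbb Z$ and then show that it survives perturbation.

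Put $\lambda_j=\kappa_j/(\kappa_2+\dots+\kappa_d)$ for $j\ge2$, and $\lambda=\lambda_2+3(d-1)\eta$. Choose $\eta>0$ so small that $\lambda<\min(1,\kappa_2)$ and $6\eta<\lambda_d$. Define
$$Q_1=[0,\lambda],\qquad Q_2=[0,\lambda-2\eta],\qquad Q_j=[0,3\eta]\cup[\lambda_j-3\eta,\lambda_j]\quad(j\ge3).$$
Each $Q_j$ has diameter less than $\kappa_j$. For $j\ge2$, the diameter is also less than $\lambda$.

In stage $i$ we place a translate $Q_j+\varphi_{ij}$ on $\mathbb R/\mathbb Z$, always leaving $Q_1$ at $[0,\lambda]$.

- In stage $i<d$, the set $Q_{i+1}$ ends at $\lambda$. The next set in the cyclic order $Q_2,Q_3,\dots,Q_d,Q_2$ starts at $0$. The remaining sets are centered in $[0,\lambda]$.
- In stage $d$, the set $Q_2$ is centered in $[0,\lambda]$. The left piece of $Q_3$ is at $[\lambda-3\eta,\lambda]$. For $3\le j<d$, the left piece of $Q_{j+1}$ coincides with the right piece of $Q_j$.

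In stage $d$, the right piece of $Q_d$ starts at $\lambda-3\eta+\sum_{j\ge3}(\lambda_j-3\eta)=1$, so it covers $[0,3\eta]$. The intermediate pairs of coinciding pieces occupy disjoint subintervals of $(\lambda,1)$.

In every stage, $Q_2$ leaves at most $2\eta$ uncovered at either end of $Q_1$, and each such end is covered by a piece of length $3\eta$. Consequently, every point of the circle is of one of three types:

a) it lies in none of the intervals;

b) it is interior to at least two intervals;

c) it lies in exactly two intervals, and is the left endpoint of both or the right endpoint of both.

In case c) we call the two endpoints *tied*. The ties of all stages form a forest on the endpoints of $Q_1,\dots,Q_d$. To see this, note that the stages $i<d$ give two stars. One joins the right endpoint of $Q_1$ to the rightmost point of each other set, and the other does the same on the left. Each tie in stage $d$ involves an inner endpoint, $3\eta$ or $\lambda_j-3\eta$, of some $Q_j$. That endpoint occurs in no other tie.

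Translate each $Q_j$ into $(0,\kappa_j)$ and adjust the $\varphi_{ij}$ accordingly. For a small $\zeta>0$, consider the event that the bursts are separated and every $\theta_{ij}/m_i$ is within $\zeta$ of $\varphi_{ij}$ modulo $1$. By equidistribution, its probability tends to $(2\zeta)^{d^2}$.

On this event we replace each endpoint $\alpha$ by an integer $\hat\alpha$. For a tie in stage $i$ between $\alpha\in Q_j$ and $\beta\in Q_{j'}$, we require

$$\theta_{ij}+\hat\alpha\equiv\theta_{ij'}+\hat\beta\pmod{m_i}.\tag{7}$$

Set $\hat\alpha=\lfloor\alpha F\rfloor$ at one root of each tree, and solve (7) successively along its edges. Since $\varphi_{ij}+\alpha\equiv\varphi_{ij'}+\beta\pmod1$ and $m_i/F\to1$, the solutions can be chosen with $\hat\alpha=(\alpha+O(\zeta)+o(1))F$ at every endpoint.

For each interval $[\alpha,\beta]$ of $Q_j$, take the frequencies $s_j+t$ with $\hat\alpha\le t<\hat\beta$. For small $\zeta$ and large $P$, these intervals are disjoint and lie in their bursts. After scaling by $1/m_i$, their images in stage $i$ are within $O(\zeta)+o(1)$ of the pattern.

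Near a point of type a) the bins remain empty, and near a point of type b) they remain covered at least twice. Near a point of type c), equation (7) makes the two intervals cover exactly the same bins. By compactness, one sufficiently small $\zeta$ works at all points of all stages. The chosen frequencies form a stopping set. ■

### D. Thresholds

Theorems 10, 13 and 14 establish the region given in the Introduction. For equal lengths it takes the following form.

*Corollary 15:* Consider $b$ bursts of equal length and a balanced design, assumed equidistributed if $b=d\ge3$. Let $K/F\to c\in(0,\infty)$, and put

$$c^*_{d,b}=\begin{cases}2,&b<d,\\ d/(d-1),&b=d,\\ 0,&b>d.\end{cases}$$

Then $P_f\to0$ if $c<c^*_{d,b}$, and $\liminf P_f>0$ if $c>c^*_{d,b}$.

*Proof:* Substitute $\kappa_j=c/b$ in the three theorems. ■

Table I compares these values with the random-support thresholds reported in [3].

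TABLE I: THRESHOLDS FOR $K/F$

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Random support | 2.455 | 3.090 | 3.509 | 3.823 |
| Fewer than $d$ bursts | 2 | 2 | 2 | 2 |
| $d$ equal bursts | 3/2 | 4/3 | 5/4 | 6/5 |
| More than $d$ bursts ($b$ fixed) | 0 | 0 | 0 | 0 |

The failures in Theorems 13 and 14 also affect the fraction of unrecovered coefficients, which is the error measure used in [3]. Apply those theorems to bursts shortened by $h=\lfloor\varepsilon F\rfloor$, with $\varepsilon$ small, and add $\{0,\dots,h\}$ to the stopping set. With probability bounded away from zero, $\Omega(F)$ coefficients then remain unrecovered.

These failures cannot be removed by permuting the spectrum with an invertible affine map of $\mathbb Z_N$. Such a map only relabels the bins of each stage.

## V. Two Bursts and Two Stages

Let $d=b=2$ and $P_1>P_2$. The two regimes coincide up to the order of the stages, and we take $m_i=P_i$. The conjecture of [3] asserts that the unrecoverable fraction vanishes for $K\le P_1+P_2-1$. Theorem 13 already rules this out for unrestricted pairs of lengths. We now treat equal lengths, which is the case simulated in [3].

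*Theorem 16:* Suppose that $P_1/P_2$ is bounded, $k_1=k_2=k$ and $k/P_2\to\kappa<\infty$. Then $P_f\to0$ if $\kappa<1$, and $\liminf P_f>0$ if $\kappa>1$.

*Proof:* The first claim is Theorem 10 with $F=P_2$.

For the second, suppose that the bursts are separated and $s_2-s_1\equiv t\pmod{P_1}$ for some $0\le t<k-P_2$. This event has probability bounded away from zero. Example 2, with $x=s_1+t$ and $x'=s_2$, gives a stopping set in the support. ■

The threshold is therefore $K=2P_2$ to first order. It agrees with the conjectured value exactly when $P_1/P_2\to1$. Even then, the endpoint of the conjectured range cannot be included.

*Theorem 17:* Let $P_1=q+1$, $P_2=q$ and $k_1=k_2=q$, so that $K=P_1+P_2-1$. Then $P_f\ge1/2-O(1/q)$.

*Proof:* Translate so that $s_1=0$, and put $\alpha=s_2\bmod(q+1)$ and $\beta=s_2\bmod q$. Regard each burst as a matching between the bins of the two stages. When the bursts are separated, a cycle in the resulting multigraph is a stopping set. It therefore suffices to show that a cycle exists with probability at least $1/2$.

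Both matchings cover all bins of stage 2. In stage 1, $B_1$ misses bin $q$ and $B_2$ misses bin $\alpha-1$. If $\alpha=0$, they miss the same bin and a cycle exists.

For $\alpha\ge1$, define a permutation $\sigma$ of $\{0,\dots,q-1\}$ as follows. Starting from a bin of stage 2, follow $B_1$ to stage 1, replace bin $\alpha-1$ by bin $q$ if it is reached, and follow $B_2$ back. Computing the offset in $B_2$ separately for $y<\alpha-1$, $y=\alpha-1$ and $y\ge\alpha$ gives
$$\sigma(y)\equiv\psi(y)+\beta-\alpha\pmod q,$$
where $\psi$ is the cycle $(0\ 1\ \cdots\ \alpha-1)$.

Any cycle of $\sigma$ that avoids $\alpha-1$ yields a cycle in the multigraph. So the multigraph can be acyclic only if $\sigma$ is a single $q$-cycle.

The residue $(\beta-\alpha)\bmod q$ is independent of $\alpha$. Once it is fixed, the sign of $\sigma$ alternates with $\alpha$. Hence at most $\lceil q/2\rceil$ of the $q+1$ equally likely values of $\alpha$ give an acyclic multigraph. ■
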